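# The price of monotonicity for residual methods on clustered indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual algorithm of La Cruz and Raydan lets the squared residual norm increase by a total of at most $\eta$. We ask how the number of iterations depends on $\eta$ when the steplengths are chosen in the best possible way. We answer this for symmetric matrices with spectrum in $\{-1/\kappa\}\cup[1,L]$, with $L>1$ fixed, on which MINRES reduces the residual by a fixed factor in $O(\log\kappa)$ steps. If $\eta=\tau\|r_0\|^2/\kappa$ with $\tau>0$ fixed, the worst-case number of residual steps is $\kappa^\rho$, up to a factor $O(\log^4\kappa)$. Here $\rho=1/3$ for $\tau<2$, and $\rho=1/(2m+2)$ for $2m\le\tau<2m+2$, $m\ge1$. Monotone iterations started away from the cone $r^TAr=0$ also have exponent $1/3$. The lower bound holds for all real steplengths. The steplengths that match it use the spectral decomposition and exact arithmetic.

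**Keywords:** Linear systems, Richardson's method, nonmonotone line search, clustered eigenvalues, iteration complexity.

## 1 Introduction

Consider a nonsingular real system $Ax=b$ and a *residual iteration*

$$x_{k+1}=x_k+t_kr_k,\qquad r_{k+1}=(I-t_kA)r_k, \tag{1}$$

where $r_k=b-Ax_k$ and the steplengths $t_k$ are real numbers of either sign.

La Cruz and Raydan [10] choose $t_k$ by backtracking from a signed Barzilai–Borwein step [3]. Their acceptance test, which descends from [9, 11], implies $\|r_{k+1}\|^2\le\|r_k\|^2+\eta_k$ with $\sum\eta_k=\eta<\infty$. Thus it bounds by $\eta$ the *ascent*

$$\sum_k\max\{0,\ \|r_{k+1}\|^2-\|r_k\|^2\}.$$

They attribute the speed of their method to its nonmonotonicity. For matrices with definite symmetric part, they also report that it does best when the eigenvalues are clustered. Since their general algorithm, RA1, accepts indefinite matrices too, it is natural to ask: *how much ascent does a residual iteration need in order to profit from a cluster?*

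The closest earlier results concern particular steplength rules. For positive definite matrices, Agarwal, Goel and Zhang [1] show a benefit of uphill steps by comparing Chebyshev steps with exact line search, and Yang and Yuan [16] find the worst-case asymptotic rate of the Barzilai–Borwein method. For symmetric indefinite matrices, He [8] shows that the minimal residual step has worst-case convergence factor one. Vecharynski and Knyazev [15] avoid this difficulty with a two-dimensional search space, and Calvetti and Reichel [4] use adaptive Richardson parameters. The complexity analysis of nonmonotone line searches in [6] gives upper bounds. We know of no earlier result that determines the best iteration count allowed by a given tolerance.

In this work we determine it, up to logarithmic factors, for the simplest clustered indefinite systems. The matrix is symmetric with spectrum in $\{-1/\kappa\}\cup[1,L]$, and the residual must be reduced by a fixed factor. With ascent at most $\tau\|r_0\|^2/\kappa$, for fixed $\tau$ and $L$, the worst-case number of steps is as follows.

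| Tolerance | $0\le\tau<2$ | $2\le\tau<4$ | $4\le\tau<6$ | $2m\le\tau<2m+2$, $m\ge1$ |
|---|---|---|---|---|
| Steps | $\kappa^{1/3}$ | $\kappa^{1/4}$ | $\kappa^{1/6}$ | $\kappa^{1/(2m+2)}$ |

For $\tau=0$ we assume $|r_0^TAr_0|\ge\|r_0\|^2/\kappa$. A value of $\tau$ of order $\log\kappa$ already permits $O(\log\kappa)$ steps. So monotonicity has an exponential cost on these systems, whereas for symmetric definite matrices it has none.

In Section 2 we prove the lower bound from an uncertainty inequality for polynomials. In Section 3 we construct steplengths that match it. The construction is an existence proof and is not meant as a practical solver.

## 2 General setting and lower bound

Fix $L>1$, $\varepsilon\in(0,1)$ and $\tau\ge0$, and set

$$\mu=1/\kappa,\qquad \ell=\log\kappa,\qquad m=\lfloor\tau/2\rfloor,\qquad \rho=1/\max\{3,2m+2\}.$$

Throughout, $\kappa$ is sufficiently large. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $L,\varepsilon,\tau$.

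For $r\neq0$ let $\theta(r)=2r^TAr/\|Ar\|^2$. Then

$$\|(I-tA)r\|^2-\|r\|^2=\|Ar\|^2\,t\,(t-\theta(r)). \tag{2}$$

Hence a step $t$ is *monotone*, meaning that it does not increase the norm, exactly when it lies between $0$ and $\theta(r)$.

A pair $(A,r_0)$ is *admissible* if $A$ is symmetric, of any order, with spectrum in $\{-\mu\}\cup[1,L]$, and $\|r_0\|=1$. When $\tau=0$ we also require $|r_0^TAr_0|\ge\mu$. Some such condition is needed, because no monotone step leaves the cone $r^TAr=0$.

Let $N(\kappa,\tau)$ be the least $k$ such that every admissible pair has an iteration (1) with ascent at most $\tau\mu$ and $\|r_k\|\le\varepsilon$. We write $\|r\|^2=z+W$, where $z$ is the contribution of the eigenvalue $-\mu$ and $W$ is that of the cluster.

**Remark 2.1.** After $C\ell$ steps of length $1/L$ we have $W\le\mu^4$, and the step $-\kappa$ then gives $\|r\|^2=O(\mu^2)$. This is the two-scale schedule of [12] with one sign changed. Its ascent is $O(\mu\ell)$. In particular, MINRES and GMRES need only $O(\ell)$ steps.

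The next elementary fact explains why we look at indefinite matrices. The ordering in its proof is the one used by Fletcher [5].

**Proposition 2.1.** *If $A$ is symmetric positive definite, any $k$ steps from $r_0$ can be replaced by at most $k$ monotone steps whose final residual norm is no larger.*

*Proof.* Discard the nonpositive steps and sort the others in increasing order. Suppose that step $j$ increases the norm. Let $\nu$ be the spectral measure of the residual before it, and let $Q(\lambda)=\prod_{i>j}(1-t_i\lambda)^2$. For $\lambda>0$, the numbers $(1-t_j\lambda)^2-1$ and $Q(\lambda)-Q(2/t_j)$ never have opposite signs. Therefore

$$\int\big((1-t_j\lambda)^2-1\big)Q\,d\nu\ \ge\ Q(2/t_j)\int\big((1-t_j\lambda)^2-1\big)d\nu\ \ge0.$$

So deleting step $j$ does not increase the final norm. Repeat until all steps are monotone. $\square$

In the indefinite case, a long negative step is acceptable only when $W$ is much smaller than $\mu z$. In that region, however, the positive steps that reduce $W$ go uphill. We first limit what one step can do to $W$, using the commutator proof of Heisenberg's inequality.

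**Proposition 2.2.** *Let $\xi_i$ and $\omega_i$ be the nodes and weights of the $n$-point Gauss rule for the standard normal distribution. Then $|\xi_i|<2\sqrt n$. For every real $y$ and every real polynomial $p$ of degree at most $n-2$,*

$$\sum_i\omega_i(\xi_i-y)^2p(\xi_i)^2\ \ge\ \frac1{4n}\sum_i\omega_ip(\xi_i)^2 .$$

*Proof.* The nodes are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. This gives the first claim.

The rule is exact for both sums, so we may work with Gaussian expectations. Integration by parts gives

$$E[(\xi-y)p\cdot(\xi p-2p')]=E[p^2].$$

In the orthonormal Hermite basis, the maps $p\mapsto\xi p-p'$ and $p\mapsto p'$ are shifts, with weights at most $\sqrt n$ in these degrees. Hence $E[(\xi p-2p')^2]\le4nE[p^2]$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

**Theorem 2.1.** *There is an admissible pair of order $n+1$, with $n\ge c\kappa^\rho$, such that every iteration (1) with ascent at most $\tau\mu$ has $\|r_k\|>\varepsilon$ for all $k<n$. In particular, $N(\kappa,\tau)\ge c\kappa^\rho$.*

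*Proof.* Fix $\delta\in(0,1/6]$ such that

$$1+2\delta\le L,\qquad 1-\delta>\varepsilon^2,\qquad \tau<2(m+1)(1-3\delta)^2 .$$

Let $\lambda_i=1+\delta+\delta\xi_i/(2\sqrt n)\in(1,1+2\delta)$, and take

$$A=\operatorname{diag}(-\mu,\lambda_1,\dots,\lambda_n),\qquad r_0=\big(\sqrt{1-2\mu},\sqrt{2\mu\omega_1},\dots,\sqrt{2\mu\omega_n}\big)^T .$$

Then $r_0^TAr_0\ge\mu$, so the pair is admissible. Moreover,

$$W_{k+1}\ge W_k/D\quad(k\le n-2),\qquad D=(8n/\delta)^2. \tag{3}$$

This follows from Proposition 2.2 if $t_k\ge1/2$, and from $1-t_k\lambda_i\ge1/3$ otherwise.

Suppose that $K\le n-1$ is the first index with $z_K<1-\delta$. For $k<K$ we have $1-\delta\le z_k\le2$. Call such an index *low* if $W_k\le\delta\mu$. The index $0$ is not low.

*Positive steps.* A step $t>0$ from a low index increases $\|r\|^2$ by at least

$$2t\mu(1-\delta)-2t(1+2\delta)\delta\mu\ \ge\ 2t\mu(1-3\delta).$$

So these steps have total length at most $\tau/(2-6\delta)\le\tau$. Call one of them *deep* if $t\ge1-3\delta$. By the choice of $\delta$, at most $m$ are deep. The others satisfy $t\lambda_i\le1-\delta$, and hence $(1-t\lambda_i)^2\ge e^{-3t/\delta}$. Together they divide $W$ by at most the constant $e^{3\tau/\delta}$.

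*Negative steps.* A step $-T$ increases $W$ by at least $T^2W_k$ and decreases $z$ by at most $4T\mu$. Thus $T^2W_k\le4T\mu+\tau\mu$, and so

$$T\le(4+\tau)\mu/W_k\qquad\text{if }T\ge1. \tag{4}$$

In particular, $T\le C$ at indices that are not low.

Split the low indices into runs of consecutive indices, starting a new run also after each deep step. A step $-T$ with $T\ge1$ multiplies $W$ by at least $4$. By (4) and a geometric series, the steps of this kind in a run have total length at most $C\mu/W_*$, where $W_*$ is the first value of $W$ in the run.

By (3), a run that follows an index that is not low has $W_*\ge\delta\mu/D$. There are at most $m$ other runs, and they have $W_*\ge c\mu/D^{m+1}$. Hence the total length $S$ of the negative steps before $K$ satisfies

$$S\le C(nD+mD^{m+1})\le Cn^{1/\rho}. \tag{5}$$

On the other hand, $\delta-2\mu\le z_0-z_K\le4\mu S$. This contradicts (5) when $n=\lfloor c\kappa^\rho\rfloor$ with $c$ small. Therefore $z_k\ge1-\delta>\varepsilon^2$ for all $k<n$. $\square$

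**Remark 2.2.** Fix any parameters of RA1. Take the pair of Theorem 2.1 for $\tau=1$, with $x_0=0$ and $b=\sqrt{\eta\kappa}\,r_0$. Then RA1 cannot reach $\|r_k\|\le\varepsilon\|b\|$ in fewer than $c\kappa^{1/3}$ iterations. No change of its trial step or backtracking rule can help.

**Remark 2.3.** Let $\tau<2$, and replace $\delta$ by $\kappa^{-1/4}$ in the definitions of $\lambda_i$ and $D$ only. The same proof gives a lower bound $c\kappa^{1/6}$. On this system, the four steps $1,1,1,-\kappa$ give $\|r_4\|^2=O(\kappa^{-1/2})$.

**Remark 2.4.** The test in [9] compares $\|r_{k+1}\|^2$ with the largest of the last $M$ values, while [10] takes $M=1$. This difference matters. For a suitable $M=M(L)$, a cycle of $M-1$ steps $1/L$ and one step $-M/L$ at least halves $W$ and does not increase $z$. Repeating it gives $\|r_{k+M}\|\le\|r_k\|$ for all $k$, and the first $M-1$ steps have ascent $O(\mu)$. After $O(\ell)$ cycles, either $\|r\|\le\varepsilon$ or the step $-\kappa$ is monotone and finishes. So Theorem 2.1 does not extend to tolerances measured against this maximum.

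## 3 A matching scheme and its convergence

For $m=0$, the proof of (5) shows what is required. Nearly $k$ out of $k$ steps must each divide $W$ by nearly $k^2$. So the spectral measure must repeatedly be concentrated on an interval of length about $1/k$. Producing one such concentration can take about $k$ steps. The main point, Proposition 3.5, is that a whole sequence of them can be prepared at almost the same cost.

Once $z=0$, $O(1)$ monotone steps of length $1/L$ reach the target. We stop the construction whenever this case arises.

Let $h=1/(20L)$, and call $r$ *balanced* if $\theta(r)=h$. For $r'=(I-tA)r$ we have

$$r'^TAr'=r^TAr-2t\|Ar\|^2+t^2r^TA^3r. \tag{6}$$

Also $|r^TA^3r|\le L\|Ar\|^2$ and $\|Ar'\|\le(1+|t|L)\|Ar\|$. It follows that

$$\theta(r')/\theta(r)\le-2\qquad\text{if } t=\theta(r)\text{ and }0<|t|\le h. \tag{7}$$

**Proposition 3.1.** *If $\|r\|\le2$ and $|\theta(r)|\ge\mu^2$, then $O(\ell)$ monotone steps lead to a residual that is balanced or has norm at most $\varepsilon$.*

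*Proof.* By (7), $O(\ell)$ steps give $|\theta|\ge h$.

If $\theta>h$, take steps $h$, shortening the last one so as to stop at $\theta=h$. If this has not happened after $C\ell$ steps, then $W\le\mu^2$ and $\mu z<LW$, so $\|r\|\le\varepsilon$.

Now let $\theta\le-h$. If $W\le\mu^2z/(4L^2)$, then $\theta\le-\kappa$, and the step $-\kappa$ makes $z=0$. Otherwise take steps $-h$. Each multiplies $W/z$ by at least $(1+h)^2$, and $\theta>0$ once $W>\mu z$. So within $O(\ell)$ steps we can stop at $\theta=-h$. By (7) and continuity, one more step in $[-h,0]$ gives $\theta=h$. $\square$

Next we reduce to a narrow cluster. From now on, $\delta>0$ is a small constant depending only on $L$. The proof follows a transformation of probability measures, in the manner of Akaike [2].

**Proposition 3.2.** *Let $r$ be balanced and let $K\ge1$ be an integer. Then $O(K)$ monotone steps lead to a balanced $r'$ with*

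$$\|r'\|^2\le(1+C\mu)e^{-c\mu K}\|r\|^2. \tag{8}$$

*Moreover, for some $a\in[1,L]$, the eigenvalues outside $[a,a(1+\delta)]$ carry at most a fraction $Ce^{-cK}$ of $W(r')$.*

*Proof.* Let $\psi(\lambda)=\lambda(2-h\lambda)$, and let $\nu$ be the spectral measure of the residual on $[1,L]$. The residual is balanced exactly when $P=\psi\nu/(|\psi(-\mu)|z)$ is a probability measure.

By (7), the pair of steps $h,-T$ is monotone for $h\le T\le2h$. With $g_T(\lambda)=(1-h\lambda)(1+T\lambda)$, this pair replaces $P$ by $G_T^2P$, where

$$G_T(\lambda)=\frac{g_T(\lambda)}{g_T(-\mu)}=1+\frac{hT(\lambda+\mu)(\lambda_T-\lambda)}{g_T(-\mu)},\qquad \lambda_T=\frac1h-\frac1T+\mu .$$

On $[1,L]$, $G_T$ is positive and increasing in $T$, and $G_h<1<G_{2h}$. So exactly one $T$ restores the balance, and it has $\lambda_T\in[1,L]$.

Repeat such pairs. Since $\int G_T^4\,dP\ge(\int G_T^2\,dP)^2=1$, the successive values of $T$, and hence of $\lambda_T$, do not increase. Among $\lceil3L/\delta\rceil$ consecutive blocks of $2K$ pairs, there is therefore one in which $\lambda_T$ stays in an interval $J$ of length $\delta/3$. Let $r'$ be the residual in the middle of that block.

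At points more than $\delta/3$ above $J$, we have $G_T^2\le e^{-c}$ during the first half of the block. At points more than $\delta/3$ below $J$, we have $G_T^2\ge e^{c}$ during the second half. The total mass is always one, so both sets have $P$-mass at most $e^{-cK}$ in the middle. As $c\le\psi\le C$ on $[1,L]$, this proves the second claim.

Finally, $T-h=hT(\lambda_T-\mu)\ge h^2/2$, so each pair multiplies $z$ by at most $e^{-c\mu}$. A balanced residual has $W\le C\mu z$, and (8) follows. $\square$

Divide $A$ by $a$, rescaling the steps accordingly. The negative eigenvalue becomes $-\hat\mu=-\mu/a$, and the narrow cluster becomes $\mathcal I=[1,1+\delta]$. Call a residual *localized* if the eigenvalues outside $\mathcal I$ carry at most a fraction $\kappa^{-10}$ of $W$. For such a residual,

$$\theta=2\,\frac{(1+O(\delta))u-1}{(1+O(\delta))u+\hat\mu},\qquad\text{where } u=\frac{W}{\hat\mu z}. \tag{9}$$

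The constants in every $O(\delta)$ are absolute.

**Proposition 3.3.** *As long as the residuals stay localized, the following moves consist of monotone steps.*

*(a) From the residual of Proposition 3.2, $O(1)$ steps $t\le3/4$ lead to $u=3$.*

*(b) If $u=3$ and $y\in\mathcal I$, the step $1/y$ leads to $u\le4\delta^2$.*

*(c) If $u\le\hat\mu/2$, the step $-1/\hat\mu$ makes $z=0$.*

*(d) If $\hat\mu/2<u\le4\delta^2$, one negative step leads to $u=3$ (a short return). The step $-1/(3u)$ followed by $O(\ell)$ steps in $(0,1/2]$ also leads to $u=3$ (a long return).*

*Proof.* By (9), all steps in $(0,1]$ are monotone when $u\ge3$. This gives (b). It also shows that a larger $u$ can be lowered to $3$ by $O(\log u)$ steps $1/2$, the last one shortened. Part (c) follows directly from (9).

In (d), let $T=1/(3u)$. Then $T\le|\theta|$ and $T\hat\mu<2/3$. The step $-T$ takes $u$ to a value between $1/(10u)>3$ and $C\kappa$. This gives the long return, and continuity gives the short one.

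In (a) we start from $\theta=ah\in[h,1/20]$, so $1+h/3\le u\le3/2$. For $1/10\le u\le3/2$ we have $\theta\le3/4$, and the step $\theta$ takes $u$ to

$$\frac{(2-u)^2}{u}+O(\delta)=1+(1-u)\frac{4-u}{u}+O(\delta).$$

Thus $u$ stays above $1/10$, and $|u-1|$ grows by a factor of at least $3/2$ per step, until $u>3/2$. If then $u<3$, the step $3/5$ followed by the step $\theta$ gives $u>3$. Finally, lower $u$ to $3$. $\square$

We now show that monotone steps can imitate logarithmic potentials of nonnegative measures. Replacing a measure by polynomial zeros is a standard device [13], and our rounding rule is in the spirit of [14].

Write $\lambda(\phi)=1+\frac\delta2(1+\cos\phi)$ for $\phi\in[0,\pi]$. The *nodes* are the angles of the eigenvalues in $\mathcal I$ that are present in the residual. Assume for now that there are at most $\kappa$ nodes. The *profile* of a residual assigns to each node the logarithm of the norm of the corresponding component. For a signed measure $\sigma$ on $[0,\pi]$, let

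$$U\sigma(\phi)=\int\log|\lambda(\phi)-\lambda(\phi')|\,d\sigma(\phi').$$

We use the classical expansion

$$\log|\cos\phi-\cos\phi'|=-\log2-\sum_{j\ge1}\frac2j\cos j\phi\,\cos j\phi'.$$

It shows that Lebesgue measure has constant potential. It also shows, by checking on $\cos j\phi$, that every smooth even $2\pi$-periodic $g$ equals $U\sigma_g$ plus a constant, where $\sigma_g$ has density

$$\frac1{4\pi^2}\int_0^\pi\frac{g(\phi+v)+g(\phi-v)-2g(\phi)}{\sin^2(v/2)}\,dv.$$

This density is $O(\|g''\|_\infty)$. Splitting the integral at $v=s$ bounds the total variation:

$$\|\sigma_g\|\le C\big(s\|g''\|_1+\|g\|_1/s\big). \tag{10}$$

A step $t\le1/2$ belonging to a return adds $g=\log(1-t\lambda(\phi))$ to the profile, and $\|g''\|_\infty=O(\delta)$ uniformly in $t$. Its *compensation* is the measure $d\phi/(4\pi)-\sigma_g$. For small $\delta$, this measure is nonnegative and has mass at most $1/2$. Its potential is $-g$ plus a constant.

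Divide $[0,\pi]$ into $2^d$ equal cells, where $\kappa^3\le2^d<2\kappa^3$. In each cell choose a point at distance at least $\kappa^{-5}$ from all nodes, and call its image under $\lambda$ the *mark* of the cell. Every mark is at distance at least $\kappa^{-11}$ from $\lambda(\phi)$, for every node $\phi$.

The next algorithm keeps a measure $\Sigma$ and a list $Y$ of cells from one call to the next. Initially $\Sigma=0$ and $Y$ is empty. The *deficit* $e(J)$ of a union of cells $J$ is $\Sigma(J)$ minus the number of entries of $Y$ in $J$. Whenever move (c) becomes available, we take it and finish.

**Algorithm 3.1.** *Tracking a measure*

**Given:** a residual with $u=3$ and a measure $\sigma\ge0$.

**Step 1.** Add $\sigma$ to $\Sigma$;

**Step 2.** Add to $\Sigma$ the compensation of every return step not yet compensated;

**Step 3.** If $e([0,\pi])\le0$, stop;

**Step 4.** Starting from $[0,\pi]$, pass $d$ times to a half with the largest deficit, and append the cell reached to $Y$;

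**Step 5.** Take the step $1/y$, where $y$ is the mark of that cell, make a short return, and go to Step 2.

**Proposition 3.4.** *Start from $u=3$ with profile $f$. Call Algorithm 3.1 with measures $\sigma_1,\dots,\sigma_j$, where $j\le\kappa$. Between calls $i$ and $i+1$, take a step $1/y_i$, with $y_i$ a mark, and make a long return. Suppose that $\sum\sigma_i$ has mass $M\le\kappa$ and density at most $\kappa^2$, and that the residuals stay localized. Then $O(M+j\ell)$ steps are taken, all monotone. Unless move (c) occurs, the final profile is*

$$f_j=f+U(\sigma_1+\dots+\sigma_j)+\sum_{i<j}\log|\lambda-y_i|, \tag{11}$$

*up to an additive constant and an error $O(\ell^2)$.*

*Proof.* Step 4 visits only intervals with positive deficit. Hence every dyadic interval always has deficit at least $-1$. In particular,

$$|Y|\le\Sigma([0,\pi])+1\le M+\tfrac12\big(|Y|+O(j\ell)\big)+1,$$

which gives the step count. It also shows that $\Sigma$ has density at most $\kappa^3$.

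The compensations cancel the return steps. So it remains to show that, at each node, the sum of $\log|\lambda-y|$ over the marks of $Y$ is $U\Sigma+O(\ell^2)$.

Fix a node. The kernel of $U$ is monotone on each side of it, and each cell has $\Sigma$-mass at most $\pi$. The cell of the node and its two neighbours contribute $O(\ell)$ to the integral. The oscillations of the kernel on the other cells add up to $O(\ell)$. Therefore moving the mass of every cell to its chosen point changes $U\Sigma$ by $O(\ell)$.

An initial segment of cells and its complement are each a union of at most $d$ dyadic intervals. When a call stops, $e([0,\pi])\le0$, so every initial segment has deficit in $[-d,d]$. The values of the kernel at the chosen points have size and total variation $O(\ell)$. Summation by parts bounds the remaining error by $O(d\ell)=O(\ell^2)$. $\square$

We now choose the measures. Each peak will be produced by bumps at all dyadic scales. The positions of the peaks will not depend on which bumps are switched on, so each bump can be set in advance for its next use.

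**Proposition 3.5.** *Let $f$ be any profile, $R=2^p\ge4$ and $H>0$. There exist nodes $\phi_1,\dots,\phi_R$ and measures $\sigma_1,\dots,\sigma_R\ge0$, of total mass $O(HRp)$ and total density $O(HR^3p)$, with the following property. If $y_j$ is the mark of the cell of $\phi_j$, then the functions (11) satisfy, for each $j\le R$,*

$$f_j(\phi)\le f_j(\phi_j)-H\qquad\text{at every node with }|\phi-\phi_j|\ge2\pi/R. \tag{12}$$

*Proof.* Fix a smooth even $\chi_0\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For each scale $s=\pi2^{-i}$, $2\le i\le p$, and each center $\zeta\in s\mathbb Z\cap[0,\pi]$, define the bump

$$\chi(\phi)=\chi_0((\phi-\zeta)/s).$$

There are $O(R)$ bumps, and those of one scale sum to one on $[0,\pi]$. Each has a smooth even periodic extension. By (10), $\|\sigma_\chi\|=O(1)$, and the density of $\sigma_\chi$ is $O(R^2)$.

Let $B(\phi)$ be the set of bumps with $|\zeta-\phi|\le5s$. It has $O(p)$ elements. For such a bump, we say that $\phi$ *requests* the value $1$ if $|\zeta-\phi|<s$, and the value $0$ otherwise.

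First we define the nodes. Put $F_1=f+H\sum_\chi U|\sigma_\chi|$. Given $F_j$, let $\phi_j$ be a node where $F_j$ is largest, and put

$$F_{j+1}=F_j+\log|\lambda-y_j|+H\sum_{\chi\in B(\phi_j)}U|\sigma_\chi| .$$

Next we define the measures. Let $\alpha_j(\chi)$ be the value requested by the first $\phi_i$ with $i\ge j$ and $\chi\in B(\phi_i)$, or $0$ if there is none. Then $\alpha_{j+1}(\chi)=\alpha_j(\chi)$ unless $\chi\in B(\phi_j)$. Set

$$\sigma_1=H\sum_\chi\big(|\sigma_\chi|+\alpha_1(\chi)\sigma_\chi\big),$$

$$\sigma_{j+1}=H\sum_{\chi\in B(\phi_j)}\Big(|\sigma_\chi|+\big(\alpha_{j+1}(\chi)-\alpha_j(\chi)\big)\sigma_\chi\Big).$$

These measures are nonnegative and obey the stated bounds. By telescoping,

$$f_j=F_j+H\sum_s g_{j,s}+\text{constant},\qquad g_{j,s}=\sum_{\chi\text{ of scale }s}\alpha_j(\chi)\chi .$$

We have $0\le g_{j,s}\le1$ everywhere. The requests of $\phi_j$ give $g_{j,s}(\phi_j)=1$, and $g_{j,s}(\phi)=0$ whenever $2s\le|\phi-\phi_j|\le4s$. Every node in (12) satisfies the latter condition for some scale $s$. Since $F_j(\phi)\le F_j(\phi_j)$, (12) follows. $\square$

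We can now prove the main result.

**Theorem 3.1.** *For fixed $L>1$, $\varepsilon\in(0,1)$ and $\tau\ge0$, and all sufficiently large $\kappa$,*

$$c\,\kappa^\rho\le N(\kappa,\tau)\le C\,\kappa^\rho\log^4\kappa,\qquad \rho=\frac1{\max\{3,\ 2\lfloor\tau/2\rfloor+2\}} .$$

*Proof.* The lower bound is Theorem 2.1. For the upper bound, let $(A,r_0)$ be admissible.

If $|\theta(r_0)|<\mu^2$, which is possible only for $\tau>0$, take the step $\mu^2$. By (2) its ascent is at most $2L^2\mu^4$, and by (6) it gives $|\theta|\ge\mu^2$. By Proposition 3.1, we may then assume that the residual $r$ is balanced.

If the spectral measure of $r$ on $[1,L]$ has more than $\kappa$ atoms, replace it by its Gauss rule with $\lfloor\kappa\rfloor$ nodes. This preserves $\|q(A)r\|$ for all polynomials $q$ of degree less than $\lfloor\kappa\rfloor$. We shall take fewer steps than that, so we may assume that there are at most $\kappa$ atoms.

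Let $R$ be the least power of two with $R\ge C_1\kappa^\rho$, and let

$$H=C_2\ell^2,\qquad K=\lceil C_3R\ell^4\rceil,$$

where the large constants are chosen in this order. Apply Proposition 3.2 and then Proposition 3.3(a). Let $f$ be the resulting profile. We run the process of Proposition 3.4 with the data of Proposition 3.5. It takes $O(R\ell^3)$ steps, with a constant independent of $C_3$, so the total count is $O(\kappa^\rho\ell^4)$.

Between Proposition 3.2 and move (c), every step either satisfies $t\le3/4$ or is the reciprocal of a mark. Such a step multiplies the ratio of the cluster masses outside and inside $\mathcal I$ by at most $\kappa^C$. Hence all these residuals are localized if $C_3$ is large.

If $C_2$ is large, (12) outweighs the error in Proposition 3.4. At the end of call $j$, the nodes within $2\pi/R$ of $\phi_j$ then carry all but a fraction $2\kappa^{-10}$ of $W$. At those nodes, $|1-\lambda/y_j|\le1/R$. Since $R^{2m+2}=O(\kappa)$, taking the step $1/y_j$ exactly $i$ times gives

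$$u\le4R^{-2i}\qquad(1\le i\le m+1). \tag{13}$$

*Case $m=0$.* Make all $R$ calls. By (13), each of the $R-1$ long returns begins with a step $-T$ satisfying $R^2/12\le T<2/(3\hat\mu)$. The other negative steps do not increase $z$. The positive steps together multiply it by at most $2$, because there are $o(\kappa)$ of them, each at most $1$. Unless we finish earlier by move (c), we end with

$$z\le C e^{-cR^3\mu},\qquad W=3\hat\mu z .$$

So $\|r\|\le\varepsilon$ if $C_1$ is large. All steps are monotone except possibly the very first, whose ascent is at most $2L^2\mu^4\le\tau\mu$.

*Case $m\ge1$.* Make only the first call, and then take the step $1/y_1$ exactly $m+1$ times. By (13), $u\le\hat\mu/2$ if $C_1$ is large, and we finish by move (c).

The first of these $m+1$ steps is monotone. Each of the others lowers $W$ and multiplies $z$ by at most $(1+\mu)^2$. By (8), their total ascent is at most

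$$2m\mu\,(1+\mu)^{2m}(1+C\mu)e^{-c\mu K}\le2m\mu-\mu^2,$$

because $K\to\infty$. Including the very first step, the ascent is at most $2m\mu\le\tau\mu$. $\square$

## 4 Conclusions

For symmetric definite matrices, the best residual iteration gains nothing from a tolerance. With one small negative eigenvalue next to a fixed positive cluster, the tolerance decides the complexity. The worst-case exponent is $1/3$ for monotone iterations started away from the cone, and it drops each time $\eta$ reaches a multiple of $2\|r_0\|^2/\kappa$. No fixed multiple gives the logarithmic count of MINRES, while a multiple of order $\log\kappa$ does.

The lower bound applies to RA1 and to every other steplength rule with the same acceptance test. The upper bound concerns the total ascent only. It ignores the sufficient decrease term of [10], spends the tolerance when it chooses, and assumes spectral information and exact arithmetic. We do not know whether a rule that uses only a few inner products per step can attain the exponent $1/3$.
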